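\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{method}{Method}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}

\title{Nearly linear-time solvers for conservative discretizations of Riesz fractional nonlinear Schr\"odinger equations with attractive nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

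\begin{document}
\maketitle

\begin{abstract}
Linearly implicit conservative schemes for the cubic Schr\"odinger equation with Riesz derivatives of order $1<\alpha\le2$ lead, on a uniform grid in a $d$-dimensional cube, to systems with matrix $D-T+\imath I$. Here $T$ is $d$-level Toeplitz and $D$ is diagonal. For attractive nonlinearities $D-T$ can be indefinite, and the known convergence bounds deteriorate as $\|D\|$ grows, that is, when the solution concentrates. We prove that, for fixed $d$ and every real diagonal $D$, such a system of order $N$ can be solved to relative residual $\epsilon$ in $O((N+\tr|D|)\log(1/\epsilon))$ operations of exact arithmetic, up to a fixed power of $\log(N+\|T\|+\|D\|)$. In the scheme, $\tr D$ is determined by the conserved mass. For a fixed domain, a fixed strength of the nonlinearity and $\Delta t\le1$, every time step therefore has nearly linear cost for all data of bounded mass, uniformly in $\alpha$ and with no bound on the maximum of the solution. The solver combines sine-transform preconditioning with a multirate iteration that visits each grid point at a rate proportional to its diagonal entry. We also prove that for $d\ge2$ and $\Delta t=h$, GMRES with the sine-transform splitting preconditioner of Chen, Yang and Zhang (with parameter $1$) can need a power of $1/h$ iterations to reach relative residual $h$ on data of bounded mass.
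\end{abstract}

\section{Introduction}\label{sec:intro}

Fractional Schr\"odinger equations describe quantum systems whose underlying paths are L\'evy flights \cite{Laskin}. Their solutions are rarely explicit, and much work has gone into difference schemes that retain the conservation laws of the equation. The linearly implicit schemes \cite{WXY,Hu,DW} need only one linear solve per time step. The matrix of that solve is dense and changes at every step, so the solve determines the cost of a simulation.

We study the Riesz fractional nonlinear Schr\"odinger equation (RFNSE)
\begin{equation}\label{eq:pde}
\imath u_t+\sum_{\nu=1}^d\frac{\partial^\alpha u}{\partial|x_\nu|^\alpha}+\rho|u|^2u=0,\qquad 1<\alpha\le2,
\end{equation}
where $\imath=\sqrt{-1}$ and $\rho>0$, so that the nonlinearity is attractive. On a grid with $N$ points, each time step leads to a system
\begin{equation}\label{eq:sys}
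(D-T+\imath I)\mathbf u=\mathbf b .
\end{equation}
The matrix $T$ is a positive definite $d$-level Toeplitz matrix, and $D$ is diagonal with entries $\rho\Delta t|u_j^n|^2$. The difficulty of \eqref{eq:sys} is governed by $D$. For $d\ge2$ equation \eqref{eq:pde} is mass-critical or mass-supercritical, and for $\alpha=2$ its solutions are known to be able to blow up \cite{Glassey}. Conservation of mass only bounds $\|D\|$ by a quantity of order $\Delta t\,N$.

Three classes of solvers are relevant. The first consists of preconditioners for positive definite Toeplitz and Toeplitz-plus-diagonal matrices \cite{NgPan,BLP}. Among them, sine-transform ($\tau$) preconditioners are spectrally equivalent to the Riesz matrix \cite{HLNS}, but this equivalence does not survive the subtraction of a large $D$. The second consists of direct methods. For $d=1$, hierarchical low-rank arithmetic has nearly linear cost \cite{MMR}. The two-dimensional method of \cite{MMR} needs a Sylvester structure, which a general $D$ destroys. Even for $\alpha=2$, nested dissection \cite{George} takes order $N^{3/2}$ operations in two dimensions and $N^2$ in three. The third consists of alternating splittings modelled on \cite{BGN}. They were developed for the one-dimensional repulsive and attractive problems in \cite{ZYC,ChengYang}, and for the Helmholtz equation in \cite{CHK}, where the iteration count is proportional to the wavenumber.

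The closest work is that of Chen, Yang and Zhang \cite{CYZ}. Their Toeplitz-based anti-symmetric and normal (TBAN) iteration for \eqref{eq:sys} converges for every $D\succeq0$. With the optimal parameter, its convergence factor is at most $\|D\|/(1+\sqrt{1+\|D\|^2})$, which corresponds to order $1+\|D\|$ iterations per digit. They derive a sine-transform-based preconditioner from it and prove an eigenvalue clustering result, with a small cluster radius if the solution is uniformly bounded. Their experiments show iteration counts that are independent of the mesh and of $\alpha$ and that grow slowly with $\rho$. This leaves open whether \eqref{eq:sys} can be solved in nearly linear time without assuming a bounded solution.

We show that it can, because the cost can be made to depend on the average of the diagonal instead of its maximum. For fixed $d$, every $\alpha\in(1,2]$ and every real diagonal $D$, we solve \eqref{eq:sys} deterministically to relative residual $\epsilon\le1/2$ in
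\begin{equation}\label{eq:main}
O\big((N+\tr|D|)\,\log^{6d+5}K\,\log(1/\epsilon)\big)
\end{equation}
operations, where $K$ is of the order of $N+\|T\|+\|D\|$ (Theorem~\ref{thm:main}). In the scheme, $\tr D$ is a constant times $\rho\Delta t\,N$ times the conserved mass. For a fixed domain, fixed $\rho$, bounded mass and $\Delta t\le1$, every time step thus has nearly linear cost, however strongly the solution concentrates (Theorem~\ref{thm:scheme}). If moreover $d\ge2$ and $\Delta t$ is at most a positive power of the mesh size, the cost is $O(N\log^2N\log(1/\epsilon))$. To our knowledge these are the first such bounds for $d\ge2$, even when $\alpha=2$. Theorem~\ref{thm:lower} shows that the preconditioner of \cite{CYZ}, with the recommended parameter $1$, does not have this property. All bounds count operations in exact arithmetic. We have not optimized the power of the logarithm, and we report no experiments.

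The solver has two parts. The first is a pseudo-time iteration in which the potential at a grid point is refreshed at a rate proportional to its size. The resulting delays are stabilized by a damping term that controls half a derivative in pseudo-time. The second is a data structure that runs this iteration without forming the iterates, at polylogarithmic cost per refresh. Several ingredients are borrowed. Multirate stepping is classical \cite{GW,DG}, and averaging is used to stabilize long steps in \cite{GSS}. Nonuniform coordinate updates for monotone operators are studied in \cite{Diak}, and running an iteration through a tree data structure is an idea of \cite{KOSZ}. We also use exponential sums as in \cite{JZZZ}, resolvent quadrature for Kronecker sums as in \cite{GHK}, and the recursive inversion of \cite{AD}.

Section~\ref{sec:sys} sets up the linear systems. Section~\ref{sec:iter} presents the multirate iteration and its convergence. Section~\ref{sec:prec} constructs the preconditioner and proves \eqref{eq:main}. Section~\ref{sec:cost} treats the complete scheme and the lower bound, and Section~\ref{sec:end} concludes.

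\section{The discrete linear systems}\label{sec:sys}

We truncate \eqref{eq:pde} to a cube $\Omega$, with $u=0$ outside it. The grid has mesh size $h$ and $M$ interior points in each direction, so $N=M^d$. The fractional centered difference has the coefficients
\[
c_k=\frac{(-1)^k\Gamma(\alpha+1)}{\Gamma(\alpha/2-k+1)\Gamma(\alpha/2+k+1)},
\]
which are the Fourier coefficients of $|2\sin(\vartheta/2)|^\alpha$. They satisfy \cite{CD}
\begin{equation}\label{eq:ck}
c_k=c_{-k}\le0\ \ (k\ne0),\qquad |c_1|\ge|c_2|\ge\cdots,\qquad \sum_{k\in\mathbb Z}c_k=0 .
\end{equation}
The reflection formula and the beta integral give
\begin{equation}\label{eq:beta}
c_k=-\frac{\sin(\pi\alpha/2)}{\pi}\int_0^\infty e^{-(k-\alpha/2)t}(1-e^{-t})^\alpha\,dt,\qquad k\ge2 .
\end{equation}
Let $T_0=[c_{i-j}]_{i,j=1}^M$, so that $0\preceq T_0\preceq4I$. With $\mu=\Delta t/h^\alpha$, put
\[
T=\mu\sum_{\nu=1}^d I^{\otimes(\nu-1)}\otimes T_0\otimes I^{\otimes(d-\nu)} .
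\]
The three-level scheme of \cite{WXY} and \cite[Section 2]{CYZ}, written for general $d$, is
\begin{equation}\label{eq:scheme}
\big(I+\imath(T-D^n)\big)\hat u^n=u^{n-1},\qquad u^{n+1}=2\hat u^n-u^{n-1},\qquad D^n=\rho\Delta t\diag(|u_j^n|^2).
\end{equation}
The map $u^{n-1}\mapsto u^{n+1}$ is the Cayley transform of a Hermitian matrix. Hence the discrete mass $Q^n=h^d\|u^n\|^2$ satisfies $Q^{n+1}=Q^{n-1}$, and
\begin{equation}\label{eq:trace}
\tr D^n=\rho\Delta t\,h^{-d}Q^n\le 2^d\rho\Delta t\,N\,Q^n/|\Omega| .
\end{equation}

From now on $D=\diag(v_j)$ is any real diagonal matrix, $\tr|D|=\sum_j|v_j|$, and
\[
A=I+\imath(T-D)=-\imath(D-T+\imath I),\qquad \lambda=\max\{1,\|D\|\},\qquad K=4+N+\mu+\|D\| .
\]
Norms are Euclidean, and inner products are linear in the first argument. We often use the fact that $\re\ip{Hx}{x}\ge c\|x\|^2$ for all $x$, with $c>0$, implies $\|H^{-1}\|\le1/c$. In particular $\|A^{-1}\|\le1$. An \emph{operation} is an arithmetic operation, a comparison, a memory access or an evaluation of an elementary function, and $c_0$ is part of the input. Unless stated otherwise, implied constants depend only on $d$.

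\section{The multirate iteration method}\label{sec:iter}

In this section $T$ may be any Hermitian matrix. We assume that $|v_j|\ge1/4$ on the set $S=\{j:v_j\ne0\}$; smaller entries are removed in Section~\ref{sec:prec}. Each site $j\in S$ is given the period
\begin{equation}\label{eq:period}
p_j=\lfloor\lambda/|v_j|\rfloor,\qquad\text{so that}\qquad \lambda/2\le p_j|v_j|\le\lambda,\qquad 1\le p_j\le4\lambda .
\end{equation}
A \emph{$p$-block} is a set of integers of the form $\{(q-1)p+1,\dots,qp\}$ with $q\in\mathbb Z$. Let
\[
L=1+\lceil\log_2(4\lambda)\rceil,\qquad\gamma_l=2^{1-l}\quad(1\le l\le L),\qquad\text{so that}\qquad \frac1{8\lambda}<\gamma_L\le\frac1{4\lambda}.
\]

\begin{method}[The multirate iteration method]\label{meth}
To solve $Ax=f$, set $x^{(k)}=0$ for $k\le0$ and $m_l^{(0)}=0$. For $k=1,2,\dots$, determine $x^{(k)}$ and $m_1^{(k)},\dots,m_L^{(k)}$ from
\[
\left\{\begin{aligned}
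(I+\imath T)x^{(k)}+5\lambda\sum_{l=1}^L\gamma_l\big(x^{(k)}-m_l^{(k)}\big)&=f+\imath D\bar x^{(k)},\\
(1+\gamma_l)m_l^{(k)}&=m_l^{(k-1)}+\gamma_lx^{(k)} .
\end{aligned}\right.
\]
Here $\bar x_j^{(k)}$, for $j\in S$, is the mean of the $j$-th components of the iterates over the last $p_j$-block that ends before $k$.
\end{method}

The vectors $m_l$ are running averages on dyadic time scales. The right-hand side at site $j$ changes only once every $p_j$ steps.

We write $J$ steps of the method as one linear system. On $\ell^2(\mathbb Z)$, let $(U\xi)_k=\xi_{k-1}$ and $W=I-U$. Let $\Pi_p$ be the orthogonal projector that averages over each $p$-block, and put
\[
Z_p=U^p\Pi_p,\qquad \psi(w)=\sum_{l=1}^L\frac{\gamma_lw}{\gamma_l+w},\qquad B=I+5\lambda\psi(W).
\]
These three operators and $W$ are applied to sequences indexed by pseudo-time. The operators $W$ and $B$ are lower triangular, and $Z_p$ is strictly lower triangular. We use the same letters for their $J\times J$ sections. Then $\bx=(x^{(1)},\dots,x^{(J)})$ solves
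\begin{equation}\label{eq:st}
\cA\bx=\one\otimes f,\qquad \cA=\cA_0-\imath\cZ,\qquad \cA_0=B\otimes I+\imath I\otimes T,\qquad \cZ=\sum_{j\in S}v_jZ_{p_j}\otimes e_je_j^\top .
\end{equation}
For $\xi\in\mathbb C^J$, extended by zero, define $\mathcal E(\xi)=\ip{|W|\xi}{\xi}$, where $|W|=(W^*W)^{1/2}$ is formed on $\ell^2(\mathbb Z)$. This is a squared $H^{1/2}$ seminorm. The next two lemmas show that the damping dissipates it and that the error caused by the delays is bounded by it.

\begin{lemma}\label{lem:B}
For every $\xi\in\mathbb C^J$,
\[
\re\ip{B\xi}{\xi}\ge\max\big\{\|\xi\|^2,\ \tfrac34\|\xi\|^2+\lambda\mathcal E(\xi)\big\},\qquad |\im\ip{B\xi}{\xi}|\le5L\re\ip{B\xi}{\xi}.
\]
\end{lemma}

\begin{proof}
The operators $B$ and $|W|$ are Fourier multipliers with symbols $\beta=1+5\lambda\psi(w)$ and $|w|$, where $w=1-z$ and $|z|=1$. Since $\re w\ge0$,
\[
\re\frac{\gamma_lw}{\gamma_l+w}=\gamma_l\frac{\gamma_l\re w+|w|^2}{|\gamma_l+w|^2}\ge\frac{\gamma_l|w|^2}{(\gamma_l+|w|)^2},\qquad\Big|\frac{\gamma_lw}{\gamma_l+w}\Big|\le|w| .
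\]
Thus $\re\beta\ge1$ and $|\im\beta|\le5\lambda L|w|$. If $|w|\ge\gamma_L$, some $l$ satisfies $\gamma_l\le|w|\le2\gamma_l$, and that term contributes at least $\frac29|w|$ to $\re\psi(w)$. In all cases, therefore, $\re\beta\ge1+\lambda(|w|-\gamma_L)\ge\frac34+\lambda|w|$. Parseval's identity gives the claims.
\end{proof}

\begin{lemma}\label{lem:Z}
For every $p\ge1$ and $\xi\in\mathbb C^J$, we have $|\im\ip{Z_p\xi}{\xi}|\le p\,\mathcal E(\xi)$.
\end{lemma}

\begin{proof}
On $\ell^2(\mathbb Z)$ the projector $\Pi_p$ commutes with $U^p$. The self-adjoint operator $Y=(Z_p-Z_p^*)/(2\imath)$ therefore equals $\Pi_p(U^p-U^{-p})/(2\imath)$. For every $\xi\in\ell^2(\mathbb Z)$,
\[
\|Y\xi\|\le\tfrac12\|(I-U^{2p})\xi\|\le p\|W\xi\| ,
\]
that is, $Y^2\preceq p^2W^*W$. The square root is operator monotone, so $\pm Y\preceq|Y|\preceq p|W|$.
\end{proof}

\begin{theorem}\label{thm:iter}
Let $T$ be Hermitian, and let $D$ be real diagonal with all nonzero entries at least $1/4$ in modulus. Then $\|\cA^{-1}\|\le4/3$ for every $J$, and Method~\ref{meth} satisfies
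\[
\|x^{(k)}-A^{-1}f\|\le40\lambda\,e^{-\sigma k}\|f\|,\qquad\sigma=\frac1{200\lambda L},\qquad k\ge1 .
\]
\end{theorem}

\begin{proof}
For $\bx\in\mathbb C^J\otimes\mathbb C^N$, let $\xi_j\in\mathbb C^J$ be its history at site $j$. The term $\imath I\otimes T$ is skew-Hermitian, and $p_j|v_j|\le\lambda$. Lemmas~\ref{lem:B} and \ref{lem:Z} give
\begin{equation}\label{eq:coercive}
\re\ip{\cA\bx}{\bx}=\sum_j\re\ip{B\xi_j}{\xi_j}+\sum_{j\in S}v_j\im\ip{Z_{p_j}\xi_j}{\xi_j}\ge\tfrac34\|\bx\|^2 .
\end{equation}
This proves the first claim.

Next we conjugate by $\Lambda=\diag(e^{\sigma k})_{k=1}^J$, acting in pseudo-time. Note that $e^\sigma-1\le2\sigma\le\gamma_L/2$. The matrix $\Lambda\psi(W)\Lambda^{-1}$ is a section of the multiplier with symbol $\psi(1-e^\sigma z)$. For $\re w\ge-\gamma_L/2$ we have $|\psi'(w)|\le\sum_l\gamma_l^2/|\gamma_l+w|^2\le4L$. Therefore
\[
\|\Lambda B\Lambda^{-1}-B\|\le5\lambda\cdot4L\cdot2\sigma=40\lambda L\sigma .
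\]
The matrix $Z_p$ is nonnegative, its row and column sums are at most $1$, and its nonzero entries lie at distance less than $2p$ below the diagonal. Since $2p_j\sigma\le1$,
\[
|v_j|\,\|\Lambda Z_{p_j}\Lambda^{-1}-Z_{p_j}\|\le|v_j|(e^{2p_j\sigma}-1)\le4\lambda\sigma .
\]
Different sites give different diagonal blocks of $\cZ$, so $\|\Lambda\cA\Lambda^{-1}-\cA\|\le44\lambda L\sigma<1/4$. By \eqref{eq:coercive}, $\|\Lambda\cA^{-1}\Lambda^{-1}\|\le2$.

Let $x_*=A^{-1}f$, so that $\|x_*\|\le\|f\|$. We have $Z_p\one=\one-\one_{[1,p]}$, where $\one_{[1,p]}$ is the indicator of the first block. Hence
\[
\cA(\one\otimes x_*-\bx)=\mathbf g:=5\lambda\,\psi(W)\one\otimes x_*+\imath\sum_{j\in S}v_j\one_{[1,p_j]}\otimes(x_*)_je_j .
\]
Since $W\one=e_1$, the $k$-th entry of $\psi(W)\one$ is $\sum_l\gamma_l(1+\gamma_l)^{-k}$. Using $e^{2\sigma}\le1+\gamma_l$, we get
\[
\|\Lambda\psi(W)\one\|\le\sum_l\gamma_l\Big(\sum_{k\ge1}(1+\gamma_l)^{-k}\Big)^{1/2}=\sum_l\gamma_l^{1/2}\le3.5 .
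\]
Also $|v_j|\,\|\Lambda\one_{[1,p_j]}\|\le|v_j|p_j^{1/2}e^{\sigma p_j}\le2\lambda$. Thus $\|\Lambda\mathbf g\|\le20\lambda\|f\|$, and so $\|\Lambda(\one\otimes x_*-\bx)\|\le40\lambda\|f\|$. Taking the $k$-th block, with $J\ge k$, completes the proof.
\end{proof}

\begin{remark}\label{rem:count}
Accuracy $\eta$ is reached after $J=O(\lambda L\log(2\lambda/\eta))$ steps, about as many as the TBAN bound requires for large $\lambda$. However, by \eqref{eq:period} the total number of changes of the right-hand side is at most
\[
\sum_{j\in S}J/p_j\le 2J\tr|D|/\lambda=O\big(\tr|D|\;L\log(2\lambda/\eta)\big).
\]
It remains to organize the computation so that only these changes are paid for.
\end{remark}

\section{Preconditioning}\label{sec:prec}

We return to the Riesz matrix $T$ and an arbitrary real diagonal $D$. Let $S=\{j:|v_j|\ge1/4\}$, let $I_S$ be the coordinate projector onto $S$, and put
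\[
D_*=I_SD,\qquad A_*=I+\imath(T-D_*),\qquad G=(I+\imath T)^{-1}.
\]
Applying the resolvent identity twice gives
\begin{equation}\label{eq:res}
A_*^{-1}=G+G\big(\imath D_*-D_*A_*^{-1}D_*\big)G .
\end{equation}
Our approximate inverse of $A$ is
\begin{equation}\label{eq:M}
\cM=\widetilde G+\widetilde G\big(\imath D_*-D_*RD_*\big)\widetilde G ,
\end{equation}
where $\widetilde G\approx G$ is computed by sine transforms and $R\approx I_SA_*^{-1}I_S$ is computed by Method~\ref{meth}. In this section the accuracies $\eta,\delta\in(0,1)$ and the length $J$ are such that $1/\eta$, $1/\delta$ and $J$ are at most a fixed power of $K$.

Firstly, we construct $\widetilde G$. The Hankel correction $H=[h_{ij}]$ of $T_0$ has $h_{ij}=c_{i+j}$ if $i+j\le M-1$, $h_{ij}=c_{2M+2-i-j}$ if $i+j\ge M+3$, and $h_{ij}=0$ otherwise. The matrix $\tau(T_0)=T_0-H$ is diagonalized by the sine transform \cite{BC}. Let $\tau(T)$ be $T$ with $T_0$ replaced by $\tau(T_0)$, and let $P=I+\tau(T)$. The first assertion below is due to Huang, Lin, Ng and Sun \cite{HLNS}; we include a short proof for the present coefficients.

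\begin{lemma}\label{lem:tau}
We have $\frac12\tau(T)\preceq T\preceq\frac32\tau(T)$. Moreover, a matrix $\widetilde G$ with $\|\widetilde G-G\|\le\eta$ can be applied in $O(N\log^2K)$ operations.
\end{lemma}

\begin{proof}
Let $r_i=\sum_j|h_{ij}|$, so that $\pm H\preceq\diag(r_i)$. By \eqref{eq:ck}, the $i$-th row sum of $T_0$ is $\sum_{k\ge i}|c_k|+\sum_{k\ge M+1-i}|c_k|\ge r_i$. The $i$-th row sum of $\tau(T_0)$ is therefore at least $2r_i$. The off-diagonal entries of $\tau(T_0)$ are nonpositive, again by \eqref{eq:ck}. A symmetric matrix with this sign pattern dominates the diagonal matrix of its row sums, so $\tau(T_0)\succeq\pm2H$. The first assertion follows.

Put $C=\frac{1-\imath}{10}P^{-1/2}(I+\imath T)P^{-1/2}$. Since $\frac12P\preceq I+T\preceq\frac32P$, we have $\re\ip{Cx}{x}\ge\|x\|^2/20$ and $\|C\|^2\le\frac2{100}\cdot\frac94$. Hence $\|I-C\|^2\le0.955$. Let $\widetilde Gf$ be the result of $k$ steps of $x\leftarrow x+\frac{1-\imath}{10}P^{-1}(f-(I+\imath T)x)$, starting from $x=0$. Then $G-\widetilde G=P^{-1/2}(I-C)^kP^{1/2}G$, so $k=O(\log K)$ steps suffice. Each step costs $O(N\log K)$ by fast transforms.
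\end{proof}

Secondly, we represent $\cA_0^{-1}$ in a form that allows access to single sites at single times. A \emph{factorization of width $s$} of a matrix is a representation $X^\top Y$ in which every column of $X$ and of $Y$ has at most $s$ nonzero entries. The number of rows of $X$ and $Y$ is unrestricted. Widths multiply under Kronecker products and add under sums, the latter by stacking the factors.

Bisect $\{1,\dots,n\}$ recursively into a balanced tree of intervals. An $n\times n$ matrix has \emph{hierarchical rank $m$} if, for every interval of the tree, the two blocks coupling its halves are given as products of factors with $m$ columns. Suppose that the entries of a Toeplitz matrix at distance $k\ge3$ from the diagonal are, on each side, of the form $\sum_{q=1}^ma_q\varrho_q^k$. Then the matrix has hierarchical rank $m+2$ with explicit factors: each exponential gives a block of rank one, and the remaining entries lie in a $2\times2$ corner. The next lemma is the recursive inversion of \cite{AD}.

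\begin{lemma}\label{lem:inv}
Let an $n\times n$ matrix $E$ have hierarchical rank $m$, and let its principal submatrices on the intervals of the tree be nonsingular. Then $E^{-1}$ has a factorization of width $O(m\log2n)$, which can be computed in $O(m^3n\log^22n)$ operations.
\end{lemma}

\begin{proof}
For an interval $\mathcal I$ with halves $\mathcal I_1,\mathcal I_2$, write $E_{\mathcal I}=E'+V_1V_2^\top$, where $E'=E_{\mathcal I_1}\oplus E_{\mathcal I_2}$ and $V_1,V_2$ have $2m$ columns. The Woodbury formula gives
\[
E_{\mathcal I}^{-1}=(E')^{-1}-(E')^{-1}V_1\big(I+V_2^\top(E')^{-1}V_1\big)^{-1}V_2^\top(E')^{-1}.
\]
By recursion, $E^{-1}$ is a diagonal matrix plus one term of rank at most $2m$, supported on $\mathcal I\times\mathcal I$, for each interval $\mathcal I$. Each index lies in $O(\log2n)$ intervals, which gives the width. Working upward from the leaves, the term for $\mathcal I$ costs $O(m^2|\mathcal I|\log2n+m^3)$ operations.
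\end{proof}

We use Fej\'er's first quadrature rule, which has $m$ explicit nodes and positive weights and is exact in degree $m-1$. Consider a segment of length $\ell$ in the complex plane, and a scalar or matrix function that is analytic and bounded by $F$ on the disc of radius $\ell$ about its midpoint. Comparison with the Taylor polynomial of degree $m-1$ shows that
\begin{equation}\label{eq:quad}
\text{the quadrature error on the segment is at most }4F\ell\,2^{-m}.
\end{equation}

\begin{lemma}\label{lem:soe}
One can compute a real symmetric Toeplitz matrix $\widetilde T_0$ of hierarchical rank $O(\log^2K)$ with $\mu\|T_0-\widetilde T_0\|\le\delta/(2d)$.
\end{lemma}

\begin{proof}
For $k\ge2$ the integrand in \eqref{eq:beta} is analytic in $\re t>0$ and bounded there by $4e^{-\re t}$. Restrict the integral to $[2^{-m},2^m]$, cut this range into $2m$ intervals $[a,2a]$, and use $m$ nodes on each. By \eqref{eq:quad}, the error on $[a,2a]$ is at most $16ae^{-a/2}2^{-m}$. The total error is thus $O(2^{-m})$, uniformly in $k$ and $\alpha$, and the approximation to $c_k$ is a sum of $2m^2$ exponentials in $k$. Keep $c_0$ and $c_1$ unchanged. Then $\|T_0-\widetilde T_0\|=O(M2^{-m})$, and $m=O(\log K)$ suffices.
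\end{proof}

\begin{lemma}\label{lem:green}
There is a matrix $\widetilde\cG$, block lower triangular in pseudo-time, such that $\|\widetilde\cG-\cA_0^{-1}\|\le\delta$ and
\[
\mathcal H=(W^{-1}\otimes I)\,\widetilde\cG\,(W^{-1}\otimes I)
\]
has a factorization $X^\top Y$ of width $O(\log^{6d+2}K)$. After $O(M\log^{11}K+J\log^{3d+5}K)$ operations of setup, any column of $X$ or $Y$ can be listed in $O(\log^{6d+2}K)$ operations.
\end{lemma}

\begin{proof}
Put $\widehat T=I+\mu\widetilde T_0$. The eigenvalues of $\widehat T$, and of its principal submatrices, lie in $\mathcal J=[\frac12,4\mu+2]$. Let $\widehat\cA_0$ be $\cA_0$ with $T_0$ replaced by $\widetilde T_0$. The Hermitian parts of both matrices are at least $I$, so $\|\widehat\cA_0^{-1}-\cA_0^{-1}\|\le\delta/2$. In the orthonormal tensor-product eigenbasis of $\widehat T$, the matrix $\widehat\cA_0^{-1}$ is block diagonal with blocks $\Phi(t_1+\dots+t_d)$, where $t_\nu\in\mathcal J$ and
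\[
\Phi(z)=\big(B+\imath(z-d)I\big)^{-1}.
\]

\emph{Analyticity.} Let $\theta=1/(10L+2d)$ and $\Sigma=\{z:|\im z|\le\theta\re z\}$. For a unit vector $\xi$, put $\beta=\ip{B\xi}{\xi}-\imath d$. Lemma~\ref{lem:B} gives $\re\beta\ge1$ and $\theta|\im\beta|\le\frac12\re\beta$. For $z\in\Sigma$,
\[
\re(\beta+\imath z)+\theta\im(\beta+\imath z)=(\re\beta+\theta\im\beta)+(\theta\re z-\im z)\ge\tfrac12 .
\]
Thus $|\beta+\imath z|\ge1/3$. So $\Phi$ is analytic on $\Sigma$, and $\|\Phi\|\le3$ there.

\emph{Separation of variables.} Let $\mathcal C$ be the boundary of the trapezoid $\frac14\le\re z\le8\mu+4$, $|\im z|\le\frac\theta2\re z$. Each $z\in\mathcal C$ has distance at least $\frac\theta4\re z$ from $\mathcal J$ and from $\mathbb C\setminus\Sigma$. Cut $\mathcal C$ into $n_0=O(\theta^{-1}\log K)$ segments, each of length $\ell\le\frac\theta8\re z$, where $z$ is its midpoint. The disc of radius $\ell$ about that midpoint lies in $\Sigma$ and has distance at least $\ell$ from $\mathcal J$. Apply the $m$-point rule on every segment of Cauchy's formula. By \eqref{eq:quad}, we obtain $n_0m$ nodes $z_q\in\mathcal C$ and weights $w_q$ such that, for all $t\in\mathcal J$ and all bounded analytic $\phi$ on $\Sigma$,
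\[
\Big\|\phi(t)-\sum_q\frac{w_q\phi(z_q)}{z_q-t}\Big\|\le n_02^{-m}\sup_\Sigma\|\phi\|,\qquad\sum_q\frac{|w_q|}{|z_q-t|}\le n_0 .
\]
Since $\Sigma+\Sigma\subset\Sigma$, we may use this for $\Phi(t_1+\dots+t_d)$ in one variable after another. It follows that
\begin{equation}\label{eq:G}
\widetilde\cG=\sum_{q_1,\dots,q_d}w_{q_1}\cdots w_{q_d}\,\Phi(z_{q_1}+\dots+z_{q_d})\otimes(z_{q_1}I-\widehat T)^{-1}\otimes\dots\otimes(z_{q_d}I-\widehat T)^{-1}
\end{equation}
satisfies $\|\widetilde\cG-\widehat\cA_0^{-1}\|\le3dn_0^d2^{-m}$. This is at most $\delta/2$ for some $m=O(\log K)$. There are then $O(\log^3K)$ nodes, and \eqref{eq:G} has $O(\log^{3d}K)$ terms. Every $\Phi(z)$ is lower triangular, so $\widetilde\cG$ is block lower triangular.

\emph{Factorization.} Since $z_q\notin\mathcal J$, Lemmas~\ref{lem:inv} and \ref{lem:soe} factor each $(z_qI-\widehat T)^{-1}$ with width $O(\log^3K)$, at cost $O(M\log^8K)$. The matrix $W^{-1}\Phi(z)W^{-1}$ is the inverse of $W^2(B+\imath(z-d)I)$. The latter is lower triangular, Toeplitz and nonsingular, so its principal submatrices are nonsingular. By polynomial division, it equals a quadratic polynomial in $W$ minus $5\lambda\sum_l\gamma_l^4(\gamma_lI+W)^{-1}$. The $k$-th subdiagonal of $(\gamma_lI+W)^{-1}$ is $(1+\gamma_l)^{-k-1}$, so the hierarchical rank is $L+2$. Lemma~\ref{lem:inv} factors $W^{-1}\Phi(z)W^{-1}$ with width $O(\log^2K)$, at cost $O(J\log^5K)$.

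The sum and product rules now give the width $O(\log^{3d}K\cdot\log^2K\cdot\log^{3d}K)$ for $\mathcal H$. We store only the one-dimensional factors and form the columns of their Kronecker products when they are needed.
\end{proof}

\begin{theorem}\label{thm:R}
A matrix $R$ with $\|R-I_SA_*^{-1}I_S\|\le\eta$ can be applied to a vector supported on $S$ in $O(\tr|D|\log^{6d+5}K)$ operations. The setup takes $O(N+(M+\tr|D|)\log^{6d+5}K)$ operations.
\end{theorem}

\begin{proof}
If $S$ is empty, take $R=0$. Otherwise $\|D_*\|=\|D\|$, and both $\lambda$ and $|S|$ are at most $4\tr|D|$. Form \eqref{eq:st} for $A_*$, with
\[
J=\lceil\sigma^{-1}\log(80\lambda/\eta)\rceil=O(\lambda\log^2K),\qquad\delta=\eta/(36\lambda^2\sqrt J).
\]
For $f$ supported on $S$, define $\widetilde\bx$ by
\begin{equation}\label{eq:pert}
\widetilde\bx=\widetilde\cG\,\widetilde\by,\qquad\widetilde\by=\one\otimes f+\imath\cZ\widetilde\bx ,
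\end{equation}
and put $Rf=I_S\widetilde x^{(J)}$, with $R=RI_S$. The system \eqref{eq:pert} is uniquely solvable, because $\widetilde\cG\cZ$ is strictly block lower triangular.

\emph{Accuracy.} Let $\cG=\cA_0^{-1}$. The solution of \eqref{eq:st} satisfies $\bx=\cG\by$ with $\by=\one\otimes f+\imath\cZ\bx$. Theorem~\ref{thm:iter} and $\|\cZ\|\le\lambda$ give
\[
\|\by\|\le3\lambda\sqrt J\|f\|,\qquad\|(I-\imath\cG\cZ)^{-1}\|=\|I+\imath\cA^{-1}\cZ\|\le3\lambda .
\]
The difference $\mathbf e=\widetilde\bx-\bx$ satisfies $(I-\imath\cG\cZ)\mathbf e=(\widetilde\cG-\cG)\widetilde\by$. Hence $\|\mathbf e\|\le3\lambda\delta(\|\by\|+\lambda\|\mathbf e\|)$. Since $3\lambda^2\delta\le1/2$, we get $\|\mathbf e\|\le18\lambda^2\delta\sqrt J\|f\|=\frac\eta2\|f\|$. By Theorem~\ref{thm:iter}, $\|x^{(J)}-A_*^{-1}f\|\le\frac\eta2\|f\|$. The error bound follows.

\emph{Computation.} Let $\mathbf a=(W\otimes I)\widetilde\by$ be the jumps of the source, and let $\mathbf s=(W^{-1}\otimes I)\widetilde\bx$ be the partial sums of the iterates. Then $\mathbf s=\mathcal H\mathbf a=X^\top Y\mathbf a$. Set $s_{k,j}=0$ for $k\le0$. By the definition of $\cZ$, the only possibly nonzero jumps are at sites $j\in S$, and they are
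\begin{equation}\label{eq:jump}
a_{1,j}=f_j,\qquad a_{k+1,j}=\frac{\imath v_j}{p_j}\big(s_{k,j}-2s_{k-p_j,j}+s_{k-2p_j,j}\big)\qquad(p_j\mid k,\ 1\le k<J).
\end{equation}
We maintain the sparse vector $g=Y\mathbf a'$ in a balanced search tree, where $\mathbf a'$ consists of the jumps found so far. First insert the jumps $a_{1,j}$. Then run through the pairs $(k,j)$ in \eqref{eq:jump} in increasing order of $k$, and for each pair do the following:
\begin{enumerate}
\item compute and store $s_{k,j}=(Xe_{k,j})^\top g$;
\item compute $a_{k+1,j}$ from \eqref{eq:jump}, and add $a_{k+1,j}Ye_{k+1,j}$ to $g$.
\end{enumerate}
Here $e_{k,j}=e_k\otimes e_j$. Step 1 is exact, because $\mathcal H$ is block lower triangular and all jumps at times up to $k$ have been inserted. At the end we read $\widetilde x_j^{(J)}=s_{J,j}-s_{J-1,j}$ for $j\in S$ in the same way.

As in Remark~\ref{rem:count}, the number of reads and insertions is $O(|S|+J\tr|D|/\lambda)=O(\tr|D|\log^2K)$. Each touches $O(\log^{6d+2}K)$ entries of $g$, at cost $O(\log K)$ per entry. The setup consists of finding $S$, sorting the pairs, and the setup of Lemma~\ref{lem:green}. It is within the stated bound, since $6d+5\ge\max\{11,3d+7\}$.
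\end{proof}

Finally, we combine the two parts.

\begin{theorem}\label{thm:main}
Fix $d\ge1$. Let $1<\alpha\le2$, $\mu>0$ and $M\ge1$, and let $D$ be any real diagonal matrix of order $N=M^d$. With $\eta=1/(176dK^3)$, the matrix $\cM$ in \eqref{eq:M} satisfies
\[
\|I-A\cM\|\le\tfrac12 .
\]
It can be set up in $O(N+(M+\tr|D|)\log^{6d+5}K)$ operations and applied in
\[
O\big(N\log^2K+\tr|D|\log^{6d+5}K\big)
\]
operations. Started from zero, both the iteration $x\leftarrow x+\cM(b-Ax)$ and right-preconditioned GMRES, with or without restarts, satisfy $\|b-Ax_k\|\le2^{-k}\|b\|$. In particular, \eqref{eq:sys} is solved to relative residual $\epsilon\le1/2$ within the bound \eqref{eq:main}.
\end{theorem}

\begin{proof}
The costs follow from Lemma~\ref{lem:tau} and Theorem~\ref{thm:R}. Since $\|G\|\le1$, $\|A_*^{-1}\|\le1$ and $\|D_*\|\le\lambda$, comparison of \eqref{eq:res} with \eqref{eq:M} gives
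\[
\|\cM-A_*^{-1}\|\le\eta+\lambda\big((1+\eta)^2-1\big)+\lambda^2\big((1+\eta)^3-1\big)\le11K^2\eta .
\]
Moreover, $\|A\|\le4dK$ and $\|I-AA_*^{-1}\|\le\|D-D_*\|\le1/4$. Hence $\|I-A\cM\|\le\frac14+44dK^3\eta=\frac12$. The stationary iteration multiplies the residual by $I-A\cM$, and each cycle of GMRES does at least as well as the same number of stationary steps. A product with $A$ costs $O(N\log K)$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:R} does not use the Toeplitz structure beyond Lemma~\ref{lem:soe}. Suppose that $T$ is a Kronecker sum of $d$ Hermitian positive semidefinite $M\times M$ matrices of norm $O(\mu)$. Suppose also that, for each fixed $a$, Hermitian approximations to these matrices with accuracy $K^{-a}$ and hierarchical rank $\log^{O(1)}K$ are supplied. Inserting $f$ and reading the result at all $N$ sites then approximates $A_*^{-1}$ directly, and \eqref{eq:main} holds with another power of the logarithm. This applies to non-uniform tensor-product meshes and separable variable coefficients whenever such approximations are available.
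\end{remark}

\section{Computational cost}\label{sec:cost}

We now apply Theorem~\ref{thm:main} to the complete scheme, and compare the result with the preconditioner of \cite{CYZ}.

\subsection{The conservative scheme}

\begin{theorem}\label{thm:scheme}
Fix $d$, $\Omega$, $\rho$ and $Q>0$. Let $1<\alpha\le2$, $M\ge2$ and $0<\Delta t\le1$, and let $u^0,u^1$ be any vectors of discrete mass at most $Q$. Compute $u^2,\dots,u^{N_t}$ from \eqref{eq:scheme}, solving each system by Theorem~\ref{thm:main} to relative residual $\epsilon\le1/N_t$. Then every step takes
\[
O\Big(\big[N\log^2N+(M+\Delta t\,N)\log^{6d+5}N\big]\log(1/\epsilon)\Big)
\]
operations, with a constant depending only on $d,\Omega,\rho,Q$. If $d\ge2$ and $\Delta t\le h^\kappa$ for a fixed $\kappa>0$, this is $O(N\log^2N\log(1/\epsilon))$, with a constant that also depends on $\kappa$.
\end{theorem}

\begin{proof}
Since $\|A^{-1}\|\le1$, the computed $\hat u^n$ is within $\epsilon\|u^{n-1}\|$ of the exact solution of its system. Thus $\|u^{n+1}\|\le(1+2\epsilon)\|u^{n-1}\|$, and the computed masses are at most $(1+2\epsilon)^{N_t}Q\le e^2Q$. By \eqref{eq:trace}, $\|D^n\|\le\tr D^n=O(\Delta t\,N)$. Also $\mu=O(N^2)$, so $\log K=O(\log N)$. Theorem~\ref{thm:main} gives the first bound. Under the additional assumptions, $M\le N^{1/2}$ and $\Delta t\,N=O(N^{1-\kappa/d})$, which gives the second.
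\end{proof}

\subsection{A lower bound for $\tau$-GMRES}

In complex notation, the sine-transform-based preconditioner of \cite{CYZ} with parameter $\omega=1$ is
\[
F=\big(I+\imath\tau(T)\big)\big(I-\tfrac\imath2D\big).
\]
The iterates of left- or right-preconditioned GMRES, started from zero, lie in the Krylov space $\mathcal K_k(F^{-1}A,F^{-1}b)$. The same is true for the real block form used in \cite{CYZ}, which only restricts the coefficients to be real. We need two published results.
\begin{itemize}
\item If $E\subset\mathbb C$ is compact and connected with positive diameter, and $p$ is a polynomial of degree at most $k$, then $\max_E|p'|\le2ek^2(\operatorname{diam}E)^{-1}\max_E|p|$. This is Pommerenke's inequality \cite{Pom}, together with $\operatorname{cap}E\ge\frac14\operatorname{diam}E$.
\item For any unit vectors $y_1,\dots,y_s\in\mathbb C^N$, there is a unit vector $b$ with $|y_j^*b|\ge s^{-1/2}$ for all $j$. This is Ball's complex plank theorem \cite{Ball}.
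\end{itemize}

\begin{theorem}\label{thm:lower}
There is $c=c(d)>0$ with the following property. Let $1<\alpha\le2$, $\mu\le M^\alpha$ and $1\le k\le c\mu^{1/24}$. Then there are a diagonal $D\succeq0$ with $\tr D\le\mu^{1/6}$ and a unit vector $b$ such that
\[
\|b-Ax\|\ge\frac1{8k}\qquad\text{for all }x\in\mathcal K_k(F^{-1}A,F^{-1}b).
\]
\end{theorem}

\begin{proof}
Put $s=30k^2$. If $c$ is small, the hypotheses force $M$ to be large and $s\le M/4$. Choose $s$ sites with all coordinates in $[M/4,3M/4]$, and label them $1,\dots,s$. Put
\[
\phi_j=\frac j{5s},\qquad v_j=2\cot\phi_j\le10s,\qquad\zeta_j=\frac1{1-\imath v_j/2}=\frac{1-e^{-2\imath\phi_j}}2 ,
\]
and let $D$ vanish at all other sites. Then $\tr D\le10s^2\le\mu^{1/6}$ for small $c$. The points $\zeta_j$ lie on the arc $E=\{(1-e^{-2\imath\phi})/2:0\le\phi\le1/5\}$, which contains $0$ and has diameter $\sin(1/5)$. They satisfy $|\zeta_j|\le1/5$, and their mutual distances are at least $1/(6s)$.

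We show that $AF^{-1}$ has an eigenvalue $\zeta_j'$ within $1/(20s)$ of each $\zeta_j$. For $|\zeta|\le1/4$, let $C_\zeta=I+\imath T-\zeta(I+\imath\tau(T))$. By Lemma~\ref{lem:tau},
\[
\re\big(e^{-\imath\pi/4}\ip{C_\zeta x}{x}\big)\ge\Big(\frac1{2\sqrt2}-\frac14\Big)\ip{Px}{x},\qquad\text{so}\qquad\|P^{1/2}C_\zeta^{-1}P^{1/2}\|\le10 .
\]
Using $C_\zeta=(1-\zeta)(I+\imath\tau(T))+\imath(T-\tau(T))$, we find
\begin{equation}\label{eq:pencil}
(1-\zeta)C_\zeta^{-1}(A-\zeta F)=(1-\zeta)I+\tfrac{\imath\zeta}2D+C_\zeta^{-1}\Big[\tfrac\zeta2\big(T-\tau(T)\big)-\imath(1-\zeta)I\Big]D .
\end{equation}
The last term vanishes outside the $s$ chosen columns. The determinant of \eqref{eq:pencil} is therefore
\[
(1-\zeta)^{N-s}\det\big(\diag(1-\zeta/\zeta_j)+\Delta(\zeta)\big),
\]
where $\Delta(\zeta)$ is the principal $s\times s$ block of that term on the chosen sites.

To bound $\Delta$, note that $t^\alpha\ge t^2/2$ on $[0,2]$, so $T_0\succeq\frac12\operatorname{tridiag}(-1,2,-1)$. Let $\nabla$ be the difference operator in one coordinate direction, with zero extension. Summation along a grid line gives
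\[
|x_j|^2\le2\|x\|\|\nabla x\|\le\mu^{-1/2}\big(\|x\|^2+2\ip{Tx}{x}\big)\le3\mu^{-1/2}\ip{Px}{x}.
\]
Hence $|e_j^\top C_\zeta^{-1}y|\le10\sqrt3\,\mu^{-1/4}\|y\|$ for all $y$. By \eqref{eq:beta}, $|c_l|\le(l-1)^{-1-\alpha}$ for $l\ge2$. At the chosen sites, therefore, $\|(T-\tau(T))e_j\|=O(\mu M^{-\alpha})=O(1)$. Each entry of $\Delta$ is thus $O(s\mu^{-1/4})$, and $\|\Delta\|=O(s^2\mu^{-1/4})<1/(4s)$ for small $c$.

On the circle $|\zeta-\zeta_j|=1/(20s)$ we have $|\zeta|\le1/4$, and $|1-\zeta/\zeta_l|\ge1/(4s)$ for every $l$. So $\det(\diag(1-\zeta/\zeta_l)+t\Delta(\zeta))$ has no zero on this circle for $0\le t\le1$. The argument principle gives the eigenvalue $\zeta_j'$.

Let $y_j$ be a unit left eigenvector of $AF^{-1}$ for $\zeta_j'$, and choose $b$ by Ball's theorem. Any residual has the form $p(AF^{-1})b$ with $\deg p\le k$ and $p(0)=1$. Its norm is at least $s^{-1/2}\max_j|p(\zeta_j')|$. Let $|p|$ attain its maximum $p_*\ge1$ over $E$ at $\zeta_*$. Some $\zeta_j'$ lies within $1/(4s)$ of $\zeta_*$. Repeated use of Pommerenke's inequality gives $|p^{(l)}(\zeta_*)|\le(28k^2)^lp_*$. By Taylor's formula,
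\[
|p(\zeta_j')|\ge\big(2-e^{28k^2/(4s)}\big)p_*\ge0.7 .
\]
The residual is therefore at least $0.7/(\sqrt{30}\,k)\ge1/(8k)$.
\end{proof}

\begin{remark}
Fix $d\ge2$, $\Omega$, $\rho$ and $\alpha$, take $\Delta t=h$, and let $h\to0$, so that $\mu=h^{1-\alpha}$. By \eqref{eq:trace}, the matrices $D$ in Theorem~\ref{thm:lower} arise from vectors $u^n$ whose mass tends to zero, and $u^{n-1}$ may be any small multiple of $b$. On these data $\tau$-GMRES needs at least a constant times $h^{-(\alpha-1)/24}$ iterations to reach relative residual $h$. The preconditioner $\cM$ needs $O(\log(1/h))$ iterations, each of cost $O(N\log^2N)$. The exponent $1/24$ is not optimized. This is a worst-case statement, and it does not conflict with the experiments in \cite{CYZ}, which use smooth data.
\end{remark}

\section{Concluding remarks}\label{sec:end}

The indefinite Toeplitz-plus-diagonal systems of the conservative scheme for the attractive RFNSE can be solved, in every fixed dimension, at a cost nearly linear in $N+\tr|D|$. Conservation of mass controls this quantity, so for a fixed domain, fixed $\rho$, bounded mass and $\Delta t\le1$, each time step has nearly linear cost. These results concern the discrete systems. They make no claim about how well the scheme approximates a collapsing solution.

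Several questions remain. A practical implementation would need a much smaller power of the logarithm than $6d+5$, as well as a rounding error analysis. Theorem~\ref{thm:iter} holds for every Hermitian $T$, but our data structure uses the Kronecker sum. Its counterpart for the isotropic fractional Laplacian discretized in \cite{DW}, or for irregular domains, would extend \eqref{eq:main} to those problems.

\end{document}
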